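# Proper Exact Learning Needs Fresh Coins, under Standard Hardness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavinsky and Owshanko proved that efficient exact learning with arbitrary hypotheses is unaffected when the teacher sees the learner's coin tosses in advance. We prove that this fails for proper learning from equivalence and membership queries, assuming subexponentially secure one-way functions and $coNP\not\subseteq NP/poly$. Our class has a randomized polynomial-time proper learner, but no deterministic one, even with advice. Relative to a random oracle we obtain a separation for uniform learners without any assumption.

We also answer their question about the incomplete membership oracle, for arbitrary hypotheses and a constant omission rate. Foreseeing the learner's coins does not help the teacher. Foreseeing the oracle's coins does, if one-way functions exist.

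## 1 Introduction

This paper asks whether an efficient learner in Angluin's Exact model [3] ever has to be unpredictable. The teacher in this model is computationally unbounded, and it chooses each counterexample after seeing the hypothesis and all earlier coin tosses. It is not clear what a coin can achieve against such an opponent.

Gavinsky and Owshanko [12] showed that when hypotheses are unrestricted, the learner may as well publish its whole random tape at the start. In their terms, Exact = offline-Exact. Their proof takes a majority vote over many copies of the learner and applies a union bound over short sequences of counterexamples. Fixing a good tape then gives a deterministic learner with advice, as in Adleman's theorem [2]. They note that the result persists with membership queries, and ask whether it persists with the incomplete membership oracle of Angluin and Slonim [5].

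A majority of concepts is usually not a concept. The argument therefore does not cover *proper* learning, where every hypothesis must belong to the class. We show that in this case the conclusion itself fails, under either of the following assumptions.

- **(A)** Subexponentially secure one-way functions exist, and $coNP\not\subseteq NP/poly$.
- **(B)** One-way functions exist, and there is $\eta>0$ such that, for infinitely many $\ell$, unsatisfiability of 3-CNF formulas on $\ell$ variables has no nondeterministic circuit of size $2^{\eta\ell}$.

The second half of (A) holds unless the polynomial hierarchy collapses [20]. The second half of (B) is a non-uniform, nondeterministic exponential time hypothesis (cf. [9]). Our lower bound applies to learners with advice, so a proof of $P=BPP$ would not remove it. Some assumption is necessary: we show that the gap disappears if $P=NP$.

The idea is to make the teacher act as the prover in the sum-check protocol of Lund, Fortnow, Karloff and Nisan [16]. Hypotheses carry the verifier's challenges, and counterexamples carry the prover's replies. The teacher can keep the target hidden only as long as it defends a false claim, and random challenges soon make this impossible. Signatures prevent the learner from inventing the prover's replies. As a result, a predictable learner would yield short certificates of unsatisfiability.

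Randomization is known to help proper learners against *restricted* teachers. Maass [17] showed this for an oblivious environment. Braverman et al. [7] give a randomized proper learner with an optimal number of queries against symmetric teachers. We know of no earlier super-polynomial separation against the unrestricted teacher that survives advice.

Several of our tools come from other work. Angluin and Kharitonov [4] used signatures to make a learner's queries useless, and Fischlin [11] used cryptography to force queries to be sequential. Replacing challenges by a function of the history is the idea of Fiat and Shamir [10]. Ilango, Li and Williams [14] ruled out deterministic algorithms for range avoidance by using obfuscation to turn them into proof systems for $coNP$. Our way of storing a description at a hard-to-find address resembles the cheat sheets of [1].

The results are collected below.

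| Hypotheses | Membership oracle | Teacher foresees | Effect on efficient learnability |
|---|---|---|---|
| arbitrary | none or complete | learner's coins | none [12] |
| proper | complete | learner's coins | fewer classes, under (A) or (B) (Theorem 7) |
| proper, given by name | none or complete | learner's coins | fewer classes, relative to a random oracle (Theorem 11) |
| arbitrary | incomplete | learner's coins | none (Theorem 12) |
| arbitrary | incomplete | oracle's coins | fewer classes, given one-way functions (Theorem 13) |

## 2 Preliminaries

A concept class is a sequence $C=(C_n)$, where $C_n$ is a family of subsets of $X_n=\{0,1\}^{poly(n)}$. We identify a set with its characteristic function. Every $t\in C_n$ has a *name* of length $poly(n)$, from which $t(x)$ can be computed in polynomial time.

In the ***Exact*** model the learner receives $1^n$ and $\delta$, and may ask two kinds of queries about a target $t\in C_n$.

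- A membership query $x$ is answered by $t(x)$.
- An equivalence query $EQ(h)$, where $h$ is a circuit, is answered by "Equivalent" if $h$ computes $t$. Otherwise the teacher returns any $x$ with $h(x)\ne t(x)$.

The teacher is unbounded and knows everything that has happened so far, including past coin tosses. The class is *learnable* if some learner, for every target and teacher, receives "Equivalent" within $poly(n,\log(1/\delta))$ steps with probability at least $1-\delta$. A malformed query counts as halting without success.

In the ***offline-Exact*** model the teacher also knows the future coin tosses.

In the ***proper*** version of either model, a run counts as successful only if every circuit queried computes a member of $C_n$. The circuit may be written in any way. In the ***named*** version, which we use only in Section 5, each hypothesis must be given by its name.

One-way functions are understood to be secure against polynomial-size circuits. One is *subexponentially secure* if, for some $\epsilon>0$ and all large $n$, no circuit of size $2^{n^\epsilon}$ inverts it with probability $2^{-n^\epsilon}$.

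A *signature scheme* generates a verification key $vk$ and a signing key from $1^n$. Signing is stateless, verification is deterministic, and honest signatures always verify. A *forger* receives $vk$ and a signing oracle. It wins if it outputs a valid signature on a message that it did not submit to the oracle. The scheme is *$S$-secure* if, for all large $n$, every forger circuit of size $S(n)$ wins with probability less than $1/4$.

**Theorem 1 (Rompel [18]; see [13, Section 6.4])** *If one-way functions exist, there is a signature scheme that is $n^c$-secure for every $c$. If subexponentially secure ones exist, there is a $2^{n^\epsilon}$-secure scheme for some $\epsilon>0$. Relative to a random oracle there is a scheme against which every polynomial-time forger wins with probability $o(1)$.*

The last two statements hold because the reduction is black-box with polynomial loss, and a random oracle is one-way [15].

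**Lemma 2** *If $A$ learns $C$ in one of the offline models, then there are a polynomial $T$ and a choice of $\delta=\delta(n)$ with the following property. For every $n$, at least half of the random tapes make $A$ succeed within $T(n)$ steps for all targets in $C_n$ and all choices of counterexamples.*

**Proof:** Take $\delta=2^{-poly(n)}\le 1/(2|C_n|)$. For a fixed target, consider the teacher that inspects the tape and plays a sequence of counterexamples that makes $A$ fail, whenever there is one. Such a sequence exists for at most a $\delta$ fraction of the tapes. Now sum over the targets. ■

In particular, an offline learner gives a deterministic polynomial-time learner with advice.

## 3 The Learning Algorithm

In this section we turn a game into a concept class, and show that random play learns the class.

A *game* $G$ has a number of rounds $d\ge1$, a set $R$ of *challenges*, and a polynomial-time test of which *replies* are legal. A *transcript* of depth $i\le d$ is a sequence $\tau=(m_1,r_1,\dots,m_i,r_i)$, where $r_j\in R$ and each $m_j$ is a legal reply to the part preceding it. For $i\geq1$, we write $\tau^-$ for $\tau$ without its last challenge. A transcript of depth $d$ may also have legal replies, but no challenge follows them.

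A player *survives* if it gives $d+1$ legal replies. The game is *sound* if no player survives with probability greater than $1/2$, when each challenge is drawn uniformly after the preceding reply.

We use the sum-check game [16]. Let $\varphi$ be a 3-CNF formula with $\ell\le n$ variables and at most $n$ clauses. Let $p$ be a prime between $2^{n+3}$ and $2^{n+4}$. Reading $\bar x_i$ as $1-x_i$, define over $\mathbb F_p$

$$P(x_1,\dots,x_\ell)=\prod_{K\in\varphi}\Big(1-\prod_{y\in K}(1-y)\Big),$$

where $K$ ranges over the clauses and $y$ over their literals. The degree of $P$ is at most $3n$, and its sum over $\{0,1\}^\ell$ is the number of satisfying assignments.

The game $G_{\varphi,p}$ has $d=\ell$ and $R=\{0,\dots,2^{n+3}-1\}$. The *claim* of the empty transcript is $0$, and the claim of $(q_1,r_1,\dots,q_i,r_i)$ is $q_i(r_i)$.

- At depth less than $\ell$, a legal reply is a univariate polynomial $q$ of degree at most $3n$ such that $q(0)+q(1)$ equals the claim.
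- At depth $\ell$, the only possible reply is "done". It is legal if the claim equals $P(r_1,\dots,r_\ell)$.

The *honest* reply is "done" at depth $\ell$, and at depth $i<\ell$ it is

$$q(Y)=\sum_{z\in\{0,1\}^{\ell-i-1}}P(r_1,\dots,r_i,Y,z).$$

It can be computed in time $2^\ell poly(n)$. A transcript is honest if all its replies are.

**Lemma 3** *If $\varphi$ is satisfiable, then $G_{\varphi,p}$ is sound. If $\varphi$ is unsatisfiable, then the honest reply to every honest transcript is legal.*

**Proof:** Call a claim at depth $i$ true if it equals $\sum_z P(r_1,\dots,r_i,z)$, where $z$ ranges over $\{0,1\}^{\ell-i}$. Since $p>2^\ell$, the first claim is true exactly when $\varphi$ is unsatisfiable. The honest reply to a true claim is legal, and the next claim is true for every challenge. This proves the second statement.

A legal polynomial reply to a false claim differs from the honest one, so the two agree on at most $3n$ challenges. A false claim at depth $\ell$ has no legal reply. Hence a player starting from a false claim survives with probability at most $3n^2/2^{n+3}<1/2$. ■

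We now define the concepts. Fix a signature scheme with security parameter $n$, and two special messages $\#_1,\#_2$ that differ from all other messages signed below.

A *header* is a pair $a=(G,vk)$, where $vk$ is any string of the length of a verification key. A *position* for $a$ is either the *root*, whose transcript is empty, or a pair $\rho=(\tau,\sigma)$. In the second case $\tau$ is a nonempty transcript of $G$ and $\sigma$ is a valid signature on $\tau^-$ under $vk$. Positions are encoded as strings of a fixed length $w=poly(n)$.

For a position $\rho$ with transcript $\tau$, the concept $t_{a,\rho}$ consists of the following points:

- the *header point* $\langle a\rangle$;
- the *reply points* $\langle a,\rho,m,\sigma\rangle$, where $m$ is a legal reply to $\tau$ and $\sigma$ is a valid signature on $(\tau,m)$;
- the *spelling points* $\langle a,i,\omega,j\rangle$, where $i\in\{1,2\}$, $\omega$ is a valid signature on $\#_i$, and the $j$th bit of $\rho$ is $1$.

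All fields have polynomially bounded length. Tuples, together with their kind, are encoded injectively in $X_n$. Given $(a,\rho)$, membership in $t_{a,\rho}$ is decidable in polynomial time. Let

$$C_n=\{\emptyset\}\cup\{t_{a,\rho}\ :\ a=(G_{\varphi,p},vk),\ \varphi\text{ is satisfiable},\ \rho\text{ is a position for }a\}.$$

The names $(a,\rho)$ form a set in $NP$. We also use the notation $t_{a,\rho}$ when $\varphi$ is unsatisfiable.

```
ALG   (stop as soon as any query is answered "Equivalent")
1. Ask EQ(∅), and read the header a from the counterexample.
2. Let ρ be the root.
3. Let τ be the transcript of ρ, and let x ← EQ(t_{a,ρ}).
4. If x = <a,i,ω,j>: let ρ' be the string of answers to the membership
      queries <a,i,ω,1>, ..., <a,i,ω,w>, and ask EQ(t_{a,ρ'}).
5. If x = <a,ρ',m,σ> with ρ' ≠ ρ: ask EQ(t_{a,ρ'}).
6. If x = <a,ρ,m,σ>:
      if τ has depth d, go to step 2;
      otherwise draw r from R, let ρ ← ((τ,m,r),σ), and go to step 3.
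```

Figure 1: The randomized proper learner

**Lemma 4** *ALG properly learns $C$ in the Exact model. It uses $O(n)$ equivalence queries in expectation, and never asks an improper one.*

**Proof:** The empty target is found in step 1. Let the target be $t_{a,\rho^*}$. All its points contain $a$, so step 1 finds $a$. The formula in $a$ is satisfiable, so $t_{a,\rho}\in C_n$ for every position $\rho$.

Consider a counterexample $x$ received in step 3. Then $\rho\ne\rho^*$, and $x$ is not the header point. There are three cases.

- If $x$ is a spelling point, its signature $\omega$ is valid. Step 4 then reads $\rho'=\rho^*$ and succeeds.
- If $x$ is a reply point with $\rho'\ne\rho$, it lies in the target. So $\rho'=\rho^*$, and step 5 succeeds.
- Otherwise $x$ is a reply point of $t_{a,\rho}$. Then $m$ is legal and $\sigma$ is valid, so step 6 leads to a position again.

Thus ALG returns to step 2 only if the teacher has survived a play of the game against fresh challenges. By Lemma 3 this has probability at most $1/2$, whatever happened earlier. Each play uses at most $n+2$ equivalence queries, and $\lceil\log_2(1/\delta)\rceil$ plays suffice with probability $1-\delta$. ■

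A learner allowed one improper query needs no coins. It asks $EQ(\{\langle a\rangle\})$ and finishes as in step 4 or 5.

## 4 Defeating a Predictable Learner

Fix $n$. Let $L$ be a deterministic learner that properly learns $C_n$ within $T$ steps, where $T$ also bounds the length of its program and advice. We show that a run in which $L$ fails is a certificate of unsatisfiability, and that every small unsatisfiable formula has such a certificate.

When $\varphi$ is unsatisfiable, nothing obliges $L$ to be proper. So we first need a way to certify that a circuit is improper.

Fix a header $a$ and valid signatures $\omega_1,\omega_2$ on $\#_1,\#_2$. The two *readings* of a circuit $h$ are

$$\rho_i=\big(h(\langle a,i,\omega_i,1\rangle),\dots,h(\langle a,i,\omega_i,w\rangle)\big),\qquad i=1,2.$$

We say that $h$ is *exposed* if $h(\langle a\rangle)=1$ and one of the following holds:

- $\rho_1\neq\rho_2$;
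- $\rho_1$ is not a position for $a$;
- a point $x$ with $h(x)\ne t_{a,\rho_1}(x)$ is exhibited.

An exposed circuit is improper. Indeed, every member of $C_n$ that contains $\langle a\rangle$ has the form $t_{a,\rho}$, and both its readings equal $\rho$.

A *defeat of $L$ on $\varphi$* consists of a header $a=(G_{\varphi,p},vk)$, a position $\rho^*$ for $a$, and a run of $L$ with two properties.

1. Membership queries are answered according to $t_{a,\rho^*}$. Every answer to an equivalence query is a true counterexample for $t_{a,\rho^*}$.
2. The run continues until $L$ halts, uses up $T$ steps, or asks an exposed circuit. In the last case the data exposing the circuit is included.

**Lemma 5** *A defeat has length $poly(n,T)$ and can be checked in time $poly(n,T)$. If $\varphi$ is satisfiable, there is no defeat of $L$ on $\varphi$.*

**Proof:** To check a defeat, check that $a$ and $\rho^*$ are well formed and simulate $L$, evaluating its circuits and $t_{a,\rho^*}$ at the given points. If $\varphi$ is satisfiable then $t_{a,\rho^*}\in C_n$. A defeat would then be a legal run in which $L$ either asks an improper query or does not receive "Equivalent" in time. ■

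**Lemma 6** *There is a constant $c$ for which the following holds. Let $\varphi$ be unsatisfiable, with $\ell\le n$ variables and at most $n$ clauses, and let $T<2^n$. If every forger of size $2^\ell(nT)^c$ wins with probability less than $1/4$ at parameter $n$, then there is a defeat of $L$ on $\varphi$.*

**Proof:** Fix $p$ and consider the following experiment. Generate keys, let $a=(G_{\varphi,p},vk)$, and sign $\#_1,\#_2$ to obtain $\omega_1,\omega_2$. Then run $L$ for up to $T$ steps, answering as follows.

Suppose $L$ asks a membership query $x$. If $x=\langle a,i,\omega,j\rangle$ and $\omega$ is a valid signature on $\#_i$, stop; call this event $B_i$. Otherwise answer $1$ if $x=\langle a\rangle$, and $0$ if not.

Suppose $L$ asks $EQ(h)$.

1. If $h(\langle a\rangle)=0$, return $\langle a\rangle$.
2. Otherwise compute the two readings. If they differ or are not a position, stop: $h$ is exposed.
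3. Let $\rho$ be their common value and $\tau$ its transcript. If $\tau$ is nonempty and $\tau^-$ has not been signed in the experiment, stop; call this event $B_0$.
4. Let $m$ be the honest reply to $\tau$. Sign $(\tau,m)$ to obtain $\sigma$, and let $x=\langle a,\rho,m,\sigma\rangle$. If $h(x)=1$, return $x$. Otherwise stop.

By induction, every $\tau$ that reaches step 4 is honest: it is empty, or $\tau^-$ was signed in an earlier step 4. By Lemma 3, $m$ is legal, so $x\in t_{a,\rho}$. A stop in step 4 therefore exposes $h$.

With a signing oracle, the experiment can be carried out by a circuit of size $2^\ell(nT)^c$. When $B_0$ occurs, $\rho$ contains a valid signature on an unsigned message. Hence $\Pr[B_0]<1/4$.

The events $B_1,B_2$ need more care, because the experiment feeds $\omega_i$ to a circuit written by $L$. This is the reason for having two readings. For $i\in\{1,2\}$, consider a forger that requests $\omega_{3-i}$ but never requests a signature on $\#_i$. It runs the experiment using $\rho_{3-i}$ in place of both readings.

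Couple this forger with the true experiment, using the same keys and the same coins for corresponding signatures. The true experiment continues only when the readings agree, so the two runs coincide until the true one stops. If it stops with $B_i$, the forger sees a valid signature on $\#_i$ and wins. Hence $\Pr[B_i]<1/4$.

It follows that some outcome avoids $B_0$, $B_1$ and $B_2$. Fix such an outcome. It remains to choose a target consistent with it.

Let $q$ be the honest reply to the empty transcript, and let $\sigma^*$ be a signature on $(q)$. For every $r\in R$, the pair $((q,r),\sigma^*)$ is a position. At most $T<|R|$ positions occur in the membership queries and counterexamples of the run. So we can choose a position $\rho^*$ of this form that occurs in none of them.

Every membership query other than $\langle a\rangle$ lies outside $t_{a,\rho^*}$, since it neither mentions $\rho^*$ nor is a spelling point with a valid signature. A counterexample from step 1 lies in $t_{a,\rho^*}$ and not in $h$. A counterexample from step 4 lies in $h$ and not in $t_{a,\rho^*}$, since $\rho\ne\rho^*$. The run is therefore a defeat. ■

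We can now prove the main result.

**Theorem 7** *Assume (A) or (B). Then there is a class that is properly learnable in the Exact model, but has no deterministic polynomial-time proper learner, even with polynomial advice. If both (A) and (B) hold, then for some $\gamma>0$ the class has no such learner even with time and advice $2^{n^\gamma}$.*

**Proof:** Build $C$ from the scheme that Theorem 1 gives under the assumption. Lemma 4 is the upper bound.

Suppose a deterministic proper learner uses time and advice $T(n)$. A 3-CNF formula on $\ell$ variables has at most $8\ell^3$ distinct clauses. Take $n\ge8\ell^3$. If the conditions of Lemma 6 on $T$ and on forgers hold, then by Lemmas 5 and 6 such a formula has a defeat exactly when it is unsatisfiable. Guessing the defeat gives a nondeterministic circuit for unsatisfiability of size $(nT(n))^{O(1)}$.

Under (A), the scheme is $2^{n^\epsilon}$-secure, and we may take $\epsilon\le1/2$. Let $n=\lceil\ell^{2/\epsilon}\rceil$. For polynomial $T$ and large $\ell$ we have $n\ge 8\ell^3$ and

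$$2^\ell(nT)^c\le2^{\ell^2}\le 2^{n^\epsilon}.$$

The resulting circuits have size $poly(\ell)$. So $coNP\subseteq NP/poly$, a contradiction.

Under (B), fix $\beta>0$ and let $n=\lceil2^{\beta\ell}\rceil$. For polynomial $T$, the size $2^\ell(nT)^c$ is polynomial in $n$, so Lemma 6 applies for all large $\ell$. The circuits have size $2^{O(\beta\ell)}$, with a constant independent of $\beta$. A small enough $\beta$ contradicts (B).

Under both assumptions, use the parameters chosen for (A) and let $\gamma=\epsilon/4$. If $T(n)\le2^{n^\gamma}$, then $nT=2^{O(\sqrt\ell)}$. Lemma 6 still applies, and gives circuits of size $2^{O(\sqrt\ell)}$. This contradicts (B). ■

Together with Lemma 2, this gives:

**Corollary 8** *Under (A) or (B), proper Exact $\neq$ proper offline-Exact learning.*

The next theorem shows that an unconditional proof of this separation would imply $P\neq NP$.

**Theorem 9** *If $P=NP$, then proper Exact = proper offline-Exact learning.*

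**Proof:** Let $A$ properly learn $C$ in the Exact model. By [8], polynomial-size circuits can be learned from improper equivalence queries in deterministic polynomial time, given an oracle in the polynomial hierarchy. If $P=NP$, this gives a deterministic polynomial-time learner $B$ for $C$. We run $B$, and answer each of its queries $g$ as follows.

Simulate $A$ from the start, using the same tape each time. When $A$ asks $EQ(h)$, find the least $x$ with $h(x)\ne g(x)$.

- If there is no such $x$, ask the real query $EQ(h)$ and pass the answer to $B$.
- If a membership query shows $t(x)\ne g(x)$, pass $x$ to $B$.
- Otherwise $x$ is a counterexample to $h$. Give it to $A$ and continue.

Until it stops, this simulation is a run of $A$ against a fixed legal teacher determined by $(t,g)$. There are at most $2^{q(n)}$ such pairs, for a polynomial $q$ that does not depend on $\delta$. Run $A$ with failure probability $\delta2^{-q(n)}$. As in [12], a union bound shows that with probability $1-\delta$ the tape is good for all pairs at once.

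For such a tape every $h$ is proper, and each simulation stops at the latest when $h$ computes $t$. Every query of $B$ is then answered correctly in polynomial time, whatever the real teacher does. ■

## 5 Handling Named Hypotheses

ALG knows the names of its hypotheses, but it cannot verify that they are valid, since this depends on the satisfiability of $\varphi$. Relative to a random oracle, we obtain a separation in which names can be checked in polynomial time. Recall that $P=BPP$ relative to a random oracle [6].

One part of the oracle is used for the signature scheme. In another part, assign a separate block of $2n$ bits to every triple

$$(s,r,k)\in\{0,1\}^{3n}\times\{0,1\}^n\times\{0,1\}^n.$$

Let $W$ be the set of triples whose block is zero. Each triple lies in $W$ independently with probability $\pi=2^{-2n}$.

The game $G_n$ has $d=n$ and $R=\{0,1\}^n$. At depth less than $n$, every $s\in\{0,1\}^{3n}$ is a legal reply. A legal reply to $(s_1,r_1,\dots,s_n,r_n)$ is a pair $(j,k)$ with $(s_j,r_j,k)\in W$.

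For $a=(G_n,vk)$, let $u_{a,\rho}$ be $t_{a,\rho}$ without its spelling points. Let $U_n$ consist of $\emptyset$ and all the concepts $u_{a,\rho}$. With the oracle, names can be checked and evaluated in polynomial time.

Our teacher will invent the elements of $W$ that it needs, by the following rule. The prefixes $v_j=(s_1,r_1,\dots,s_j)$ of a transcript are called *nodes*. A node can be *spent* once, on one challenge. Given a transcript of depth $n$:

- If some $v_j$ is already spent on $r_j$, use that node.
- Otherwise spend the deepest unspent $v_j$ on $r_j$.
- If neither is possible, the rule is *stuck*.

**Lemma 10** *The rule does not get stuck on any sequence of fewer than $2^n$ transcripts.*

**Proof:** Call a transcript *$j$-blocked* if, when it arrives, each $v_i$ with $i\ge j$ is spent on a challenge other than $r_i$. We claim that in this case at least $2^{n+1-j}$ distinct transcripts extending $(s_1,r_1,\dots,s_{j-1},r_{j-1})$ have arrived, including the present one.

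We use downward induction on $j$. The case $j=n+1$ is trivial. A $j$-blocked transcript is also $(j+1)$-blocked, which gives $2^{n-j}$ transcripts extending $(v_j,r_j)$. The node $v_j$ was spent on some $r'\ne r_j$ for an earlier transcript. By the rule, that transcript was $(j+1)$-blocked. This gives another $2^{n-j}$ transcripts, extending $(v_j,r')$, and proves the claim.

The rule is stuck only on a $1$-blocked transcript, which requires $2^n$ arrivals. ■

**Theorem 11** *With probability 1 over the oracle, $U$ is learnable in the named Exact model without membership queries. With probability 1, no uniform learner learns it in the named offline-Exact model, even with membership queries.*

**Proof:** Call $r$ *bad for $s$* if $(s,r,k)\in W$ for some $k$. This has probability at most $2^{-n}$, independently for different $r$. So the probability that some $s$ has at least $n$ bad challenges is at most

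$$2^{3n}\binom{2^n}{n}2^{-n^2}\le \frac{2^{3n}}{n!}.$$

By the Borel–Cantelli lemma, almost surely this happens for only finitely many $n$. For every other $n\geq7$, a player survives with probability at most $n^2/2^n<1/2$. The proof of Lemma 4 then applies, and step 4 of ALG is never used. For the finitely many remaining $n$, the learner tries all names.

For the lower bound, fix a learner $A$ and a polynomial time bound $T=T(n)$, with $\delta$ as in Lemma 2. We show that with probability $1-o(1)$ over the oracle and the tape, some target and some sequence of counterexamples make $A$ fail. By Lemma 2, the oracles relative to which $A$ is an offline learner with this bound then have measure zero. There are countably many learners and bounds, so this suffices.

Generate the blocks for parameter $n$ in two stages. First give every triple $z$ a uniform nonzero string $f(z)$. Then choose $W$, and set the blocks of its triples to zero. Let $\Omega$ consist of $f$, the rest of the oracle, and the tape of $A$. It is independent of $W$.

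The following experiment uses $\Omega$ and its own coins, but not $W$. It generates keys, sets $a=(G_n,vk)$, and runs $A$ for $T$ steps. It maintains two sets of triples, $M$ and $Q$, both initially empty.

- When $A$ reads from the block of $z$, use the zero block if $z\in M$. Otherwise use $f(z)$ and add $z$ to $Q$.
- Answer a membership query by $1$ exactly when it is $\langle a\rangle$.
- If $A$ asks an invalid name, stop, since $A$ has failed. Validity does not depend on $W$.
- If $A$ asks $\emptyset$ or a name with another header, return $\langle a\rangle$.
- If $A$ asks $(a,\rho)$, let $\tau$ be the transcript of $\rho$. If $\tau$ is nonempty and $\tau^-$ has not been signed, stop with a forgery. Otherwise choose a reply $m$, sign $(\tau,m)$ to obtain $\sigma$, and return $\langle a,\rho,m,\sigma\rangle$.

At depth less than $n$, the reply $m$ is a fresh uniform string $s$. At depth $n$, apply the rule of Lemma 10, which is never stuck for large $n$. When it spends $v_j$, draw a uniform $k$ and add $(s_j,r_j,k)$ to $M$. The reply is $(j,k)$, now and whenever the rule uses this node again. As in Lemma 6, every node used was created by the experiment.

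Call an outcome $e$ *good* if there is no forgery and $M_e\cap Q_e=\emptyset$. A forgery has probability $o(1)$ by Theorem 1. A triple can lie in both sets only if it was in $Q$ before its $k$ was drawn, which has total probability at most $T^22^{-n}$. So $\Pr[e\text{ is good}]=1-o(1)$.

Say that $e$ *fits* $W$ if $M_e\subseteq W$ and $Q_e\cap W=\emptyset$. If a good outcome fits $W$, then all its oracle answers are true and all its replies are legal. Choose a position $\rho^*$ of depth one that does not occur in the run, as in Lemma 6. The outcome is then a failing run for the target $u_{a,\rho^*}$.

It remains to show that some good outcome is likely to fit. We use the second moment method. Averaging over the coins of the experiment, define

$$Z(\Omega,W)=\mathbf E_e\Big[\mathbf 1\{e\text{ is good and fits }W\}\cdot\pi^{-|M_e|}\Big].$$

A good outcome fits with probability $\pi^{|M_e|}(1-\pi)^{|Q_e|}$. Hence

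$$\mathbf E[Z]\ge(1-\pi)^T\Pr[e\text{ is good}]=1-o(1).$$

Let $e,e'$ be independent outcomes for the same $\Omega$. Both fit with probability at most $\pi^{|M_e\cup M_{e'}|}$, so $\mathbf E[Z^2]\le\mathbf E[\pi^{-|M_e\cap M_{e'}|}]$.

Fix $\Omega$ and $e$. The outcome $e'$ draws at most $T$ independent strings $s$. Each draw contributes at most one triple to $M_{e'}$, because a node is spent only once. That triple can lie in $M_e$ only if $s$ is one of the at most $T$ first coordinates in $M_e$. Therefore

$$\mathbf E[Z^2]\le\big(1+T2^{-3n}\pi^{-1}\big)^T\le\exp(T^22^{-n})=1+o(1).$$

By the Cauchy–Schwarz inequality, $\Pr[Z>0]\ge\mathbf E[Z]^2/\mathbf E[Z^2]=1-o(1)$. ■

## 6 Handling the Incomplete Membership Oracle

We return to arbitrary hypotheses and to the question raised in [12]. Fix a constant $0<\theta<1$. In the ***incomplete*** model [5], once the target is chosen, each point is declared *missing* independently with probability $\theta$. A membership query on a missing point is always answered "?". The teacher finds out whether a point is missing only when it is queried. The probability of success is also taken over the missing set.

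There are now two sets of coins that the teacher might foresee: the learner's and the oracle's. The learner's coins do not matter, because the learner can do without them.

**Theorem 12** *Every class that is learnable with arbitrary hypotheses in the incomplete model is learnable in that model by a deterministic algorithm.*

**Proof:** Let $A$ learn the class in $T$ steps with failure probability $\delta/2$. We obtain random bits from the oracle by the following procedure.

Ask an equivalence query with the set of points known to be positive. Unless this ends the learning, the answer is a new positive point $x$. If $x$ was the subject of an earlier membership query, repeat. Otherwise query $x$, and output whether it is missing. We call such an $x$ *used*. Given the whole history, the output is $1$ with probability $\theta$.

Now simulate $A$, forwarding its equivalence queries.

- When $A$ tosses a coin, run the procedure in pairs until the two bits of a pair differ, and give $A$ the first of them [19].
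- When $A$ queries an unused point for the first time, forward the query.
- When $A$ queries a used point for the first time, we know that its label is $1$. Draw a new bit by the procedure, and answer "?" or $1$ accordingly.
- Answer repeated membership queries as before.

We may view the oracle as assigning the successive bits of an independent $\theta$-biased sequence to newly queried points. Each coin and each omission decision given to $A$ is computed from the next unread bits of this sequence, at the moment $A$ asks for it. The teacher has seen only earlier bits. So, unless the learning ends early with success, $A$ runs against a legal randomized teacher and a correctly distributed oracle. It fails with probability at most $\delta/2$.

By the Chernoff bound, $O(T+\log(1/\delta))$ bits suffice except with probability $\delta/2$. The procedure repeats only on a missing point that $A$ has queried, and at most once for each such point. The total time is therefore polynomial. ■

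Foreseeing the oracle's coins does help the teacher.

**Theorem 13** *If one-way functions exist, there is a class that is learnable in the incomplete model, but is not learnable, even with arbitrary hypotheses, when the teacher knows the missing set in advance.*

**Proof:** Let $F_k:\{0,1\}^{n^2}\to\{0,1\}^n$, for $k\in\{0,1\}^n$, be a pseudorandom function family [13, Section 3.6]. Let $t_k$ consist of the points $(x,F_k(x),j)$ such that $j=0$, or $1\le j\le n$ and $k_j=1$. The $n$ points $(x,F_k(x),j)$ with $j\ge1$ are the *key points* of $x$.

The learner repeatedly asks an equivalence query with the set of known positive points. Whenever a counterexample contains a new $x$, it queries the key points of $x$. Each $x$ accounts for at most $n+1$ counterexamples. After $b$ values of $x$, some bit of $k$ is still unknown with probability at most $n\theta^b$. So $b=O(\log(n/\delta))$ suffices, and the learner then asks $EQ(t_k)$.

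Now let the teacher know the missing set. Let $k$ be uniform, and let the learner run in polynomial time $T$. Call $x$ *silent* if all its key points are missing. Each $x$ is silent independently with probability $\theta^n$, and the set of silent strings is independent of $k$. With probability $1-o(1)$ there are at least $nT$ of them. Condition on the list of the first $nT$.

Given $EQ(h)$, the teacher *tries* up to $n$ new strings $x$ from the list. If $h(x,F_k(x),0)=0$, it returns that point. Otherwise it draws a uniform $y$, and returns $(x,y,0)$ if $y\ne F_k(x)$ and $h(x,y,0)=1$. If neither holds, the try fails.

Let $B$ be the event that all $n$ tries fail for some query, or that a membership query has the form $(x,F_k(x),j)$ with $x$ not yet tried. Outside $B$, the learner never receives "Equivalent".

Until $B$ occurs, the run can be simulated from the list and oracle access to $F_k$. Key points of tried strings are answered "?". Every other point queried has a label computable from $F_k$, and is missing independently with probability $\theta$. The simulation also detects $B$. Replacing $F_k$ by a random function $F$ therefore changes $\Pr[B]$ by $o(1)$.

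For a random $F$, treat all membership queries with untried $x$ as negative points. This changes nothing before $B$ occurs, and makes $F(x)$ independent of the run until $x$ is tried. So some such query contains $F(x)$ with probability at most $T2^{-n}$.

If $h(x,\cdot,0)$ accepts an $\alpha$ fraction of strings, a try fails with probability at most $\alpha(1-\alpha)+2^{-n}\le1/2$. So all $n$ tries fail for some query with probability at most $T2^{-n}$. Hence $\Pr[B]=o(1)$, and for some $k$ the learner fails with probability $1-o(1)$. ■

## 7 Conclusions and Open Problems

Under (A) or (B), a proper learner may need coins that the teacher has not yet seen, and no polynomial advice can replace them. With arbitrary hypotheses and an incomplete membership oracle, the learner's coins can be removed altogether. If one-way functions exist, the oracle's coins must still be hidden from the teacher.

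Our separating classes are built for the purpose, and we do not know whether a natural class shows the same behavior. The names of the class in Theorem 7 form a set in $NP$. For names that can be checked in polynomial time we proved a separation only relative to a random oracle, and obtaining one from standard assumptions remains open. We also do not know whether ordinary one-way functions together with $coNP\not\subseteq NP/poly$ suffice for Theorem 7.
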